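# Half-Spaces Decide Calmness of L-Subsmooth Multifunctions over Polyhedra in Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which multifunctions remain calm whatever constraint set of a given kind is imposed. We prove that an L-subsmooth multifunction between Banach spaces which is calm over every half-space through the reference point is calm over every polyhedron containing that point. This property is characterized by calmness together with a sign condition on coderivatives. Among subsmooth constraint sets, we determine exactly those over which all such multifunctions are calm. In dimension at least two, an L-subsmooth multifunction is calm over every closed convex set containing the reference point if and only if it is strongly calm or that point is interior to the solution set. For a system of $m$ continuously differentiable inequalities, at most $m$ explicit half-spaces need to be tested.

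**Keywords:** calmness, L-subsmoothness, subtransversality, coderivative, pseudonormality

**Mathematics Subject Classification** 90C31 49J52 49J53 46B20

## 1. Introduction

Calmness is the stability property behind error bounds, exact penalties and multiplier rules. Let $M:Y\rightrightarrows X$ be a closed multifunction between Banach spaces, let $(\bar y,\bar x)\in\operatorname{gph}(M)$, and let $A$ be a closed set containing $\bar x$. As in (Huang & Wei, 2015), $M$ is *calm at $(\bar y,\bar x)$ over $A$* if there is $\tau>0$ such that

$$d(x,M(\bar y)\cap A)\le\tau(\|y-\bar y\|+d(x,A))\quad\text{for all }(y,x)\in\operatorname{gph}(M)\text{ near }(\bar y,\bar x).\tag{1}$$

The case $A=X$ is ordinary calmness, that is, metric subregularity of $M^{-1}$.

A single linear constraint can destroy calmness. The multifunction $M(y)=\{x\in\mathbb R^2:x_1^2-x_2\le y\}$ is calm at the origin, but not over the half-plane $x_2\le0$. If $x_1^2$ is replaced by $-x_1^2$, it becomes calm over every polyhedron containing the origin. This raises two questions. Which multifunctions are calm over all constraint sets of a given kind? And how many constraints must be tried at once to find out?

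The dual criteria of Zheng and Ng (2008, 2009, 2010), Huang and Wei (2015) and Wei, Théra and Yao (2023) concern one fixed system. Known conditions that survive arbitrary linear constraints include polyhedrality (Hoffman, 1952; Robinson, 1981) and concavity of the constraint functions. The latter goes back to Arrow, Hurwicz and Uzawa (1961) and is subsumed by pseudonormality (Bertsekas & Ozdaglar, 2002). Pseudonormality, quasinormality and their directional versions imply calmness (Guo, Ye & Zhang, 2013; Bai, Ye & Zhang, 2019; Benko, Červinka & Hoheisel, 2022). All of these are sufficient conditions. The closest converse results known to us concern convex objects in finite dimensions: Mirkil (1957) characterized polyhedral cones by closedness of their projections, and Durier (1988) characterized locally polyhedral functions by the diff-max property.

We give necessary and sufficient conditions for L-subsmooth multifunctions in arbitrary Banach spaces.

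- Calmness over all half-spaces through $\bar x$ implies calmness over all polyhedra containing $\bar x$, and over a larger class of sets that we call admissible. It is equivalent to calmness plus a condition of pseudonormality type (Theorem 3.1).
- The class of admissible sets is exact. If $A$ is subsmooth at a nonisolated point $\bar x$, then all these multifunctions are calm over $A$ if and only if $A$ is admissible (Theorem 3.2).
- Calmness over all symmetric convex sets and, when $\dim X\ge2$, over all convex sets is also characterized. The second property forces strong calmness unless $\bar x$ is interior to $M(\bar y)$ (Theorem 3.3).

The sufficiency of our condition adapts the known pseudonormality argument. The new points are its necessity, the resulting reduction to a single linear constraint, and Theorems 3.2 and 3.3.

Section 2 collects definitions and tools. Section 3 contains the main results, an application to smooth inequality systems, and examples showing the limits of the half-space test. Section 4 concludes.

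## 2. Preliminaries

All spaces are real Banach spaces. We write $B_X$ for the closed unit ball, $B(a,\delta)$ for an open ball, and $T_c$, $N_c$ for the Clarke tangent and normal cones. A *polyhedron* is a finite intersection of closed half-spaces. The *half-spaces through $\bar x$* are the sets

$$H(x^*):=\{x\in X:\langle x^*,x-\bar x\rangle\ge0\},\qquad x^*\in X^*,$$

including $H(0)=X$.

For a closed set $C$ put $d_C:=d(\cdot,C)$, and let $d_C^\circ$ and $\partial d_C$ be its Clarke directional derivative and subdifferential. We use the following facts from (Clarke, 1983). The function $d_C^\circ$ is upper semicontinuous, and $d_C^\circ(u;\cdot)$ is the support function of $\partial d_C(u)$. For $u\in C$ one has $\partial d_C(u)\subset N_c(C,u)\cap B_{X^*}$, and $T_c(C,u)$ is the zero set of $d_C^\circ(u;\cdot)$. A minimizer over $C$ of a $K$-Lipschitz function $f$ minimizes $f+Kd_C$ over $X$. We also use the sum rule for Lipschitz functions and the formula

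$$d_C^\circ(u;h)=\limsup_{u'\xrightarrow{C}u,\ t\downarrow0}\frac{d(u'+th,C)}{t}\qquad(u\in C).\tag{2}$$

To obtain (2), replace $x$ in the definition of $d_C^\circ$ by a point $u'\in C$ with $\|x-u'\|\le d_C(x)+t^2$.

The set $C$ is *metrically subsmooth* at $\bar x\in C$ (see Thibault, 2023) if for every $\varepsilon>0$ there is $\delta>0$ such that

$$\langle u^*,v-u\rangle\le\varepsilon\|v-u\|\quad\text{for all }u,v\in C\cap B(\bar x,\delta),\ u^*\in\partial d_C(u).\tag{3}$$

*Subsmoothness* (Aussel, Daniilidis & Thibault, 2005) requires (3) for all $u^*\in N_c(C,u)\cap B_{X^*}$, and so implies metric subsmoothness. *Condition (S)* is the same requirement as subsmoothness for $u=\bar x$ only. A multifunction satisfies Condition (S) if its graph does.

Throughout, $M:Y\rightrightarrows X$ has closed graph and $\bar x\in S:=M(\bar y)$. Following Zheng and Ng (2009), $M$ is *L-subsmooth* at $(\bar y,\bar x)$ if for every $\varepsilon>0$ there is $\delta>0$ such that

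$$\langle v^*,y-\bar y\rangle+\langle u^*,x-u\rangle\le\varepsilon(\|y-\bar y\|+\|x-u\|)\tag{4}$$

for all $u\in S\cap B(\bar x,\delta)$, $(v^*,u^*)\in N_c(\operatorname{gph}(M),(\bar y,u))\cap(B_{Y^*}\times B_{X^*})$ and $(y,x)\in\operatorname{gph}(M)\cap(B(\bar y,\delta)\times B(\bar x,\delta))$. Every closed multifunction with convex graph is L-subsmooth. We call $M$ *strongly calm* if it is calm and $\bar x$ is isolated in $S$. For $u\in S$ we abbreviate the coderivative image

$$\Phi(u):=D_c^*M^{-1}(u,\bar y)(B_{Y^*})=\{u^*:(y^*,u^*)\in N_c(\operatorname{gph}(M),(\bar y,u))\text{ for some }y^*\in B_{Y^*}\}.$$

Closed sets $C$ and $A$ containing $\bar x$ are *subtransversal* at $\bar x$ if for some $\tau>0$

$$d(x,C\cap A)\le\tau(d(x,C)+d(x,A))\quad\text{for all }x\text{ near }\bar x.\tag{5}$$

Up to a change of $\tau$, it suffices to verify (5) for $x\in C$ (Kruger, Luke & Thao, 2017, Proposition 1). From now on all local properties refer to $\bar x$ or $(\bar y,\bar x)$, and in the proofs we take $\bar x=0$.

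Besides Ekeland's principle, we need two classical theorems (see Phelps, 1989). By Mazur's theorem, a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set. By the Bishop–Phelps theorem, the support points of a closed convex set are dense in its boundary.

The next lemma passes from $M$ to $S$. It is a variant of the necessary conditions in (Zheng & Ng, 2009; Huang & Wei, 2015).

**Lemma 2.1.** *(a) If $M$ is calm over $A$, then $S$ and $A$ are subtransversal. The converse holds when $M$ is calm.*

*(b) If $M$ is calm with constant $\tau\ge1$, then $\partial d_S(u)\subset\tau\Phi(u)$ for all $u\in S$ near $\bar x$. If $M$ is also L-subsmooth, then $S$ is metrically subsmooth.*

*Proof.* (a) Take $y=\bar y$ in (1). For the converse, insert $d(x,S)\le\tau\|y-\bar y\|$ into (5).

(b) Let $u\in S$ be near $0$ and $(k,h)\in T_c(\operatorname{gph}(M),(\bar y,u))$. Given $u_n\xrightarrow{S}u$ and $t_n\downarrow0$, there are $(k_n,h_n)\to(k,h)$ with $u_n+t_nh_n\in M(\bar y+t_nk_n)$. Calmness gives

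$$d(u_n+t_nh,S)\le t_n(\tau\|k_n\|+\|h_n-h\|)$$

for large $n$, so $d_S^\circ(u;h)\le\tau\|k\|$ by (2). Hence, for $u^*\in\partial d_S(u)$, the origin minimizes the convex function $(k,h)\mapsto\tau\|k\|-\langle u^*,h\rangle$ over the tangent cone. The convex sum rule yields $u^*\in\tau\Phi(u)$. Applying (4) to $u^*/\tau$ with $y=\bar y$ gives (3) with $\tau\varepsilon$ in place of $\varepsilon$. □

## 3. Main Results

We start with the condition that will characterize calmness over half-spaces.

**Definition 3.1.** A closed set $C$ satisfies *Condition (H)* at $\bar x\in C$ if

$$u_n\xrightarrow{C}\bar x,\quad u_n^*\in\partial d_C(u_n),\quad\|u_n^*-u^*\|\to0\quad\Longrightarrow\quad\langle u^*,u_n-\bar x\rangle\ge0\text{ for all large }n.\tag{6}$$

The multifunction $M$ satisfies Condition (H) if (6) holds with $S$ and $\Phi$ in place of $C$ and $\partial d_C$.

The set $C$ has *compact normals* if every sequence $u_n^*\in\partial d_C(u_n)$ with $u_n\xrightarrow{C}\bar x$ has a norm convergent subsequence. It is *admissible* if it satisfies Condition (H) and has compact normals.

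In finite dimensions every closed set has compact normals. A closed half-space containing $\bar x$ is admissible in any Banach space, since its nonzero normals lie on one ray and occur only on the bounding hyperplane.

**Lemma 3.1.** *Let $u_n\xrightarrow{C}\bar x$ and $\|u_n^*-u^*\|\to0$. Suppose that either*

*(a) $C$ is metrically subsmooth and $u_n^*\in\partial d_C(u_n)$, or*

*(b) $M$ is L-subsmooth, $C=S$ and $u_n^*\in\Phi(u_n)$.*

*If $C$ is subtransversal to $H(u^*)$, then $\langle u^*,u_n-\bar x\rangle\ge0$ for all large $n$.*

*Proof.* Otherwise we may assume that $\alpha_n:=-\langle u^*,u_n\rangle>0$ for all $n$. Since $d(u_n,H(u^*))=\alpha_n/\|u^*\|$, there are $\kappa>0$ and, for large $n$, points $v_n\in C\cap H(u^*)$ with $\|v_n-u_n\|\le\kappa\alpha_n$. In particular $v_n\to0$.

There are $\varepsilon_n\downarrow0$ with $\langle u_n^*,v_n-u_n\rangle\le\varepsilon_n\|v_n-u_n\|$. In case (a) this follows from (3). In case (b) it follows from (4), after dividing the normals by $\max\{1,\sup_n\|u_n^*\|\}$. Therefore

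$$\alpha_n\le\langle u^*,v_n-u_n\rangle\le(\|u^*-u_n^*\|+\varepsilon_n)\kappa\alpha_n,$$

which is impossible for large $n$. □

For the opposite direction we minimize the distance between the two sets, as in (Drusvyatskiy, Ioffe & Lewis, 2015), and finish with the pseudonormality argument.

**Lemma 3.2.** *If $C$ satisfies Condition (H) and $A$ is admissible, then $C$ and $A$ are subtransversal. If both are admissible, then so is $C\cap A$. In particular, every polyhedron containing $\bar x$ is admissible.*

*Proof.* Suppose that subtransversality fails. Then there are $x_n\xrightarrow{C}0$ and $a_n'\in A$ with $\|a_n'-x_n\|<\rho_n/n$, where $\rho_n:=d(x_n,C\cap A)\le\|x_n\|$. Ekeland's principle on $C\times A$ provides $(u_n,a_n)\in C\times A$ which satisfies $\|u_n-x_n\|+\|a_n-a_n'\|\le\rho_n/2$ and minimizes

$$f_n(u,a):=\|a-u\|+\tfrac2n(\|u-u_n\|+\|a-a_n\|)$$

over $C\times A$. Then $u_n\to0$ and $a_n\to0$. Moreover $u_n\notin A$, so $u_n\ne a_n$.

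For $n\ge2$ the function $f_n$ is 2-Lipschitz in the sum norm. Hence $(u_n,a_n)$ minimizes $f_n(u,a)+2d_C(u)+2d_A(a)$ over $X\times X$. The sum rule gives $w_n^*\in X^*$, $u_n^*\in\partial d_C(u_n)$ and $a_n^*\in\partial d_A(a_n)$ with

$$\langle w_n^*,a_n-u_n\rangle=\|a_n-u_n\|,\qquad\|w_n^*-2u_n^*\|\le\tfrac2n,\qquad\|w_n^*+2a_n^*\|\le\tfrac2n.$$

As $A$ has compact normals, along a subsequence $w_n^*\to w^*$, $u_n^*\to w^*/2$ and $a_n^*\to-w^*/2$ in norm. Condition (H) for the two sets gives $\langle w^*,u_n\rangle\ge0\ge\langle w^*,a_n\rangle$ for large $n$. Thus

$$0\ge\langle w^*,a_n-u_n\rangle\ge(1-\|w^*-w_n^*\|)\|a_n-u_n\|>0,$$

a contradiction.

By (2) and (5), $d^\circ_{C\cap A}(u;\cdot)\le\tau(d_C^\circ(u;\cdot)+d_A^\circ(u;\cdot))$ for $u\in C\cap A$ near $0$. Consequently

$$\partial d_{C\cap A}(u)\subset\tau(\partial d_C(u)+\partial d_A(u)).$$

Suppose that both sets are admissible. Decompose a sequence of normals to $C\cap A$ in this way, and pass to a subsequence along which both summands converge. This shows that $C\cap A$ has compact normals. Adding the two inequalities (6) rules out any sequence violating Condition (H). The assertion on polyhedra follows by induction. □

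**Theorem 3.1.** *Let $M$ be L-subsmooth at $(\bar y,\bar x)$. The following are equivalent:*

*(i) $M$ is calm over every half-space through $\bar x$;*

*(ii) $M$ is calm over every polyhedron containing $\bar x$;*

*(iii) $M$ is calm over every closed set that is admissible at $\bar x$;*

*(iv) $M$ is calm and satisfies Condition (H).*

*Proof.* Lemma 3.2 gives (iii)⇒(ii), and (ii)⇒(i) is clear.

Under (i), $M$ is calm, and $S$ is subtransversal to every half-space through $0$ by Lemma 2.1(a). Lemma 3.1(b) then gives (iv).

Under (iv), Lemma 2.1(b) shows that $S$ satisfies Condition (H). Lemmas 3.2 and 2.1(a) give (iii). □

No uniformity over the half-spaces is assumed in (i). In finite dimensions, the multifunction and the constraints can thus be tested separately, with no qualification condition linking them.

**Corollary 3.1.** *Let $\dim X<\infty$. Let $C_1,\dots,C_m$ be closed sets, each metrically subsmooth at $\bar x$ and subtransversal to every half-space through $\bar x$. Then for some $\tau>0$*

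$$d\Big(x,\bigcap_iC_i\Big)\le\tau\sum_id(x,C_i)\quad\text{for all }x\text{ near }\bar x.$$

*Moreover, every L-subsmooth $M$ that is calm over all half-spaces through $\bar x$ is calm over $\bigcap_iC_i$.*

*Proof.* Each $C_i$ is admissible by Lemma 3.1(a). Apply Lemma 3.2 repeatedly, and then Theorem 3.1. □

We next show that compactness of the normals is forced by the problem, so that the class in Theorem 3.1(iii) is exact. Two lemmas are needed. Estimates like the first are familiar from the Abadie constraint qualification (cf. Wei, Yao & Zheng, 2014).

**Lemma 3.3.** *Let $C$ be metrically subsmooth at $0$. Put $T:=T_c(C,0)$ and $\ell:=T\cap(-T)$.*

*(a) One has $d(v,T)=o(\|v\|)$ as $v\xrightarrow{C}0$. If $C$ is subtransversal to a closed subspace $L$ with constant $\tau$, then $d(h,T\cap L)\le\tau d(h,L)$ for all $h\in T$.*

*(b) If $C$ is subtransversal to every line through $0$, then $\|u_n^*|_\ell\|\to0$ whenever $u_n\xrightarrow{C}0$ and $u_n^*\in\partial d_C(u_n)$.*

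*Proof.* (a) Put $p:=d_C^\circ(0;\cdot)$ and $q:=p+d(\cdot,L)$. Then $q$ is continuous and nonnegative, with zero set $T\cap L$. By (3), $p(v)=o(\|v\|)$ as $v\xrightarrow{C}0$.

Let $h\in X$ and $\eta>0$. By (2) and (5), for each small $t>0$ there is $h'\in L$ with $th'\in C$ and $\|h'-h\|\le\tau q(h)+\eta$. These vectors $h'$ are bounded, so $q(h')=p(th')/t\le\eta$ when $t$ is small enough.

Repeat this step with $\eta/2,\eta/4,\dots$. We obtain a Cauchy sequence whose limit lies in $T\cap L$, at distance at most $\tau q(h)+2(1+\tau)\eta$ from $h$. Hence $d(h,T\cap L)\le\tau q(h)$ for all $h\in X$. This gives the second assertion, and the case $L=X$ gives the first.

(b) Let $h\in\ell\setminus\{0\}$. We claim that $sh\in C$ for all small $s\ge0$. Otherwise $s_nh\notin C$ for some $s_n\downarrow0$. Let $r_nh$ be a point of $C\cap\mathbb Rh$ nearest to $s_nh$, and put $t_n:=|s_n-r_n|\in(0,s_n]$. Since $\pm h\in T$, subtransversality and (2) give

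$$t_n\|h\|=d(s_nh,C\cap\mathbb Rh)\le\tau d(r_nh\pm t_nh,C)=o(t_n),$$

a contradiction.

The closed sets $\{h\in\ell:sh\in C\text{ for }0\le s\le1/k\}$, $k\in\mathbb N$, therefore cover $\ell$. By Baire's theorem one of them contains a ball $h_0+r(\ell\cap B_X)$. Given $\varepsilon>0$, take $\delta$ from (3) and fix $s\in(0,1/k]$ with $s(\|h_0\|+r)<\delta$. Apply (3) to $u=u_n$ and $v=s(h_0+rh)$, and take the supremum over $h\in\ell\cap B_X$. For large $n$,

$$r\|u_n^*|_\ell\|\le\langle u_n^*,-h_0\rangle+\varepsilon(\|h_0\|+r)+(1+\varepsilon)\|u_n\|/s.$$

By upper semicontinuity, $\limsup_n\langle u_n^*,-h_0\rangle\le p(-h_0)=0$. As $\varepsilon$ is arbitrary, (b) follows. □

**Lemma 3.4.** *Let $K\subset X$ be a closed convex cone. Suppose that for every closed subspace $L$ there is $\tau_L$ such that*

$$d(h,K\cap L)\le\tau_Ld(h,L)\quad\text{for all }h\in K.\tag{7}$$

*Then $K\cap(-K)$ has finite codimension in $\operatorname{span}K$.*

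*Proof. Step 1: $K+\mathbb Re$ is closed for every $e\in X$.* Let $h_n+s_ne\to z$ with $h_n\in K$. We may assume $z\notin\mathbb Re$. By (7) with $L=\operatorname{span}\{z,e\}$, there are points $\alpha_nz+\beta_ne\in K$ whose distance from $h_n$ tends to $0$. Then $\alpha_n\to1$, and so $z\in K+\mathbb Re$.

*Step 2: reduction.* Suppose that the conclusion fails. Choose unit vectors $k_1,k_2,\ldots\in K$ that are linearly independent modulo $K\cap(-K)$. Replace $X$ by their closed span and $K$ by its intersection with that span. Then (7) persists, $X$ is separable, and $K\cap(-K)$ has infinite codimension in $X$.

For $e:=\sum_n2^{-n}k_n\in K$, the closed convex cone $K+\mathbb Re$ contains every $\pm k_n$, so it equals $X$. Thus $X=\bigcup_{m\in\mathbb N}(K-me)$, and $K$ has interior points by Baire's theorem.

*Step 3: an infinite chain of faces.* We construct closed subspaces $X=Z_0\supset Z_1\supset\cdots$ and nonzero $f_j\in Z_j^*$ such that $F_j:=K\cap Z_j$ has interior points in $Z_j$, $f_j\ge0$ on $F_j$, and $Z_{j+1}=\ker f_j$.

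Suppose that $Z_j$ is given. It has finite codimension, so $F_j\ne Z_j$. Apply Mazur's theorem to the Minkowski functional of $F_j$ with respect to an interior point. It yields a boundary point $k$ of $F_j$ at which the normal cone is a ray. The tangent cone $\operatorname{cl}(F_j+\mathbb Rk)$ is therefore a half-space $\{f_j\ge0\}$ of $Z_j$, and $f_j(k)=0$.

By Step 1, $F_j+\mathbb Rk=(K+\mathbb Rk)\cap Z_j$ is closed. Intersecting it with $Z_{j+1}:=\ker f_j$ gives $F_{j+1}+\mathbb Rk=Z_{j+1}$. As in Step 2, $F_{j+1}$ has interior points in $Z_{j+1}$. Note that $F_{j+1}\ne F_j$.

*Step 4: contradiction.* There are $g_j\in X^*$, nonnegative on $K$, with $K\cap\ker g_j=F_j$. Indeed, take $g_0=0$. Given $g_j$, (7) provides $c>0$ with $d(h,F_j)\le cg_j(h)$ on $K$. Extend $f_j$ to $X$. Then $f_j\ge-c\|f_j\|g_j$ on $K$, and $g_{j+1}:=f_j+(c\|f_j\|+1)g_j$ has the required properties.

Choose $h_j\in F_j$ with $d(h_j,F_{j+1})=1$. Choose $\varepsilon_i>0$ with $\varepsilon_i\|g_i\|(1+\max_{j<i}\|h_j\|)\le2^{-i}$, and put $g:=\sum_{i\ge1}\varepsilon_ig_i\ne0$. Then $K\cap\ker g=\bigcap_iF_i$, so $d(h_j,K\cap\ker g)\ge1$. However,

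$$0\le g(h_j)=\sum_{i>j}\varepsilon_ig_i(h_j)\le2^{-j}.$$

This contradicts (7) for $L=\ker g$. □

If $\bar x$ is isolated in $A$, every multifunction is calm over $A$. The next theorem settles the remaining case.

**Theorem 3.2.** *Let $A$ be a closed set that is metrically subsmooth at a nonisolated point $\bar x\in A$. The following are equivalent:*

*(i) $A$ is admissible at $\bar x$;*

*(ii) every closed multifunction from a Banach space into $X$ that is L-subsmooth at a point $(\bar y,\bar x)$ of its graph, and calm there over all half-spaces through $\bar x$, is calm there over $A$;*

*(iii) $A$ is subtransversal at $\bar x$ to every nonempty closed convex set symmetric about $\bar x$.*

*Proof.* (i)⇒(ii) is contained in Theorem 3.1.

(ii)⇒(iii). Let $Q=-Q$ be nonempty, closed and convex. The constant multifunction $M(y):=Q$, $y\in\mathbb R$, is calm and L-subsmooth. A norm limit of normals to $Q$ at points $u_n\to0$ is a normal at $0$, and hence vanishes on $Q$ by symmetry. So $M$ satisfies Condition (H). By Theorem 3.1 and (ii), $M$ is calm over $A$. Lemma 2.1(a) gives (iii).

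(iii)⇒(i). For $u\in A\setminus H(x^*)$ one has $d(u,H(x^*))=d(u,\ker x^*)$. Subtransversality to $\ker x^*$ therefore implies subtransversality to $H(x^*)$. By Lemma 3.1(a), $A$ satisfies Condition (H).

Let $T:=T_c(A,0)$, $\ell:=T\cap(-T)$ and $E:=\operatorname{span}T$. By Lemmas 3.3(a) and 3.4, $\ell$ has finite codimension in $E$, so $E$ is closed. Since $0$ is not isolated in $A$, Lemma 3.3(a) also shows that $T$ contains a unit vector $v$.

We claim that $E$ has finite codimension in $X$. If not, a biorthogonal sequence in $X/E$ yields $e_n\in X$ and $f_n\in E^\perp$ with $f_n(e_m)=\delta_{nm}$. After rescaling, $\|e_n\|=1/n$. For fixed $n$,

$$|f_n(x)|\le\|f_n\|d(x,T)=o(\|x\|)\quad\text{as }x\xrightarrow{A}0.$$

So we can choose $t_n\in(0,2^{-n})$ such that

$$|f_n(x)|<2^{-n-1}\|x\|\quad\text{for all }x\in A\text{ with }0<\|x\|\le2^{n+1}t_n.\tag{8}$$

Consider the compact convex symmetric set

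$$Q:=\Big\{\sum_{n\ge1}\beta_n(v+e_n):|\beta_n|\le t_n\Big\}.$$

Let $x=\sum_n\beta_n(v+e_n)\in Q$ be nonzero. For some $n$ one has $|\beta_n|\ge2^{-n}\sum_j|\beta_j|$, and then

$$\|x\|\le2\sum_j|\beta_j|\le2^{n+1}|\beta_n|=2^{n+1}|f_n(x)|\le2^{n+1}t_n.$$

By (8), $x\notin A$. Thus $A\cap Q=\{0\}$. On the other hand, the points $x_n:=t_n(v+e_n)\in Q$ satisfy $\|x_n\|/t_n\to1$, and $d(x_n,A)=o(t_n)$ because $v\in T$. This contradicts (iii) and proves the claim.

Hence $\ell^\perp$ is finite-dimensional. If $u_n\xrightarrow{A}0$ and $u_n^*\in\partial d_A(u_n)$, then $d(u_n^*,\ell^\perp)=\|u_n^*|_\ell\|\to0$ by Lemma 3.3(b). The bounded sequence $(u_n^*)$ therefore has a norm convergent subsequence, and $A$ is admissible. □

We now enlarge the family of constraint sets, and strong calmness appears.

**Theorem 3.3.** *Let $M$ be L-subsmooth at $(\bar y,\bar x)$.*

*(a) $M$ is calm over every nonempty closed convex set symmetric about $\bar x$ if and only if $M$ is strongly calm, or $M$ is calm and $S$ is admissible at $\bar x$.*

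*(b) Let $\dim X\ge2$. Then $M$ is calm over every closed convex set containing $\bar x$ if and only if $M$ is strongly calm or $\bar x\in\operatorname{int}S$.*

*Proof.* Each of the stated conditions implies that $M$ is calm. So we may assume that $M$ is calm. By Lemma 2.1, $S$ is then metrically subsmooth, and calmness over a set means subtransversality of $S$ to that set. If $0$ is isolated in $S$, then $M$ is strongly calm and $S$ is subtransversal to every closed set containing $0$. Assume therefore that $0$ is not isolated in $S$. Then (a) is Theorem 3.2 applied to $S$, and the sufficiency in (b) is clear.

For the necessity in (b), put $T:=T_c(S,0)$. By Lemma 3.3(a), $T\ne\{0\}$.

Suppose first that $T\ne X$. Since $X\setminus\{0\}$ is connected, $T$ has a nonzero boundary point. By the Bishop–Phelps theorem it has a nonzero support point $v$. As $T$ is a cone, there is a nonzero $f\in X^*$ with $f\le0$ on $T$ and $f(v)=0$. Choose $w$ with $f(w)=1$. If $tv+sw\in S$ and $0\le s\le t$, then $s\le\|f\|d(tv+sw,T)=o(t)$. Hence the nondecreasing function

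$$\omega(t):=\sup\big(\{0\}\cup\{s/t':0<t'\le t,\ 0\le s\le t',\ t'v+sw\in S\}\big)$$

tends to $0$ as $t\downarrow0$. The function $\varphi(t):=t^2+\int_0^{2t}\omega(r)\,dr$ is convex, with $\varphi(t)=o(t)$ and $\varphi(t)>t\omega(t)$ for $t>0$. So the compact convex set

$$A:=\{tv+sw:t\ge0,\ \varphi(t)\le s\le t\}$$

meets $S$ only at $0$. For small $t>0$ the point $x_t:=tv+\varphi(t)w$ lies in $A$, while $d(x_t,S)=o(t)$ and $\|x_t\|/t\to\|v\|$. Thus $S$ is not subtransversal to $A$, a contradiction.

Therefore $T=X$. Suppose that there are $x_n\to0$ with $x_n\notin S$. Ekeland's principle gives $u_n\in S$ with $\|u_n\|\le2\|x_n\|$ that minimizes $\|x_n-\cdot\|+\frac12\|\cdot-u_n\|$ over $S$. Adding $2d_S$ and using the sum rule, we find $u_n^*\in\partial d_S(u_n)$ with $\|u_n^*\|\ge1/4$. This contradicts Lemma 3.3(b) with $\ell=X$. Hence $0\in\operatorname{int}S$. □

As an application, consider the inequality system

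$$G(y):=\{x\in X:g_i(x)+y_i\le0,\ i=1,\dots,m\},\qquad y\in\mathbb R^m,\tag{9}$$

where the $g_i:X\to\mathbb R$ are continuously differentiable. Let $\bar x\in G(0)$ and $I:=\{i:g_i(\bar x)=0\}$. Here finitely many half-spaces suffice.

**Proposition 3.1.** *The following are equivalent at $(0,\bar x)$:*

*(i) $G$ is calm over every polyhedron containing $\bar x$;*

*(ii) $G$ is calm over $H(\nabla g_i(\bar x))$ for each $i\in I$;*

*(iii) $G$ is calm, and there is $\delta>0$ such that for each $i\in I$*

$$\langle\nabla g_i(\bar x),u-\bar x\rangle\ge0\quad\text{whenever }u\in G(0)\cap B(\bar x,\delta)\text{ and }g_i(u)=0.\tag{10}$$

*Proof.* Give $\mathbb R^m$ the maximum norm. The graph of $G$ is the preimage of $\mathbb R^m_-$ under the submersion $(y,x)\mapsto g(x)+y$. Its Clarke normals at $(0,u)$ are therefore the pairs $(\lambda,\sum_i\lambda_i\nabla g_i(u))$ with $\lambda\ge0$ and $\lambda_ig_i(u)=0$ for all $i$. Strict differentiability of $g$ gives (4), so $G$ is L-subsmooth, and

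$$\Phi(u)=\operatorname{conv}\big(\{0\}\cup\{\nabla g_i(u):g_i(u)=0\}\big).$$

(i)⇒(ii) is clear.

(ii)⇒(iii). If the half-spaces in (ii) cover $X$, then $G$ is calm. Otherwise some $h$ satisfies $\langle\nabla g_i(0),h\rangle<0$ for all $i\in I$. Then there is $c>0$ with $x+c\|y\|h\in G(0)$ for all $(y,x)\in\operatorname{gph}(G)$ near the origin, and again $G$ is calm. Lemma 3.1(b) with $u_n^*=\nabla g_i(u_n)$ gives (10).

(iii)⇒(i). Suppose that $u_n^*=\sum_i\lambda_{n,i}\nabla g_i(u_n)\in\Phi(u_n)$ converges to $u^*$, where $u_n\to0$ in $G(0)$ and $\langle u^*,u_n\rangle<0$ for all $n$. Along a subsequence, the active set at $u_n$ is a fixed $J\subset I$ and $\lambda_n\to\lambda$. Then $u^*=\sum_{i\in J}\lambda_i\nabla g_i(0)$, and (10) gives $\langle u^*,u_n\rangle\ge0$ for large $n$, a contradiction. So Condition (H) holds, and Theorem 3.1 applies. □

Condition (10) requires each face of the feasible set to lie on the outer side of its tangent hyperplane at $\bar x$. It is the part of concavity that is actually needed, and it applies where quasinormality does not.

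**Example 3.1.** In $\mathbb R^3$ let $g(x)=(-x_1,\,-x_2,\,-x_1x_2-x_3)$ and $\bar x=0$. The gradients are linearly independent, so $G$ is calm. Condition (10) is trivial for $i=1,2$, and for $i=3$ it reads $-u_3=u_1u_2\ge0$. Hence $G$ is calm over every polyhedron containing $0$.

Yet after adding the constraint $x_3\le0$, quasinormality fails, and so does its directional version. Indeed, the gradients of $g_3$ and $x_3$ cancel at $0$, and both functions are positive along the curve $(-t^2,t,t^3/2)$, $t>0$, whose initial direction $(0,1,0)$ is feasible for the linearized system.

The last two examples show the limits of the half-space test.

**Example 3.2.** L-subsmoothness cannot be replaced in Theorem 3.1 by Condition (S), even if the latter holds at every point of the graph. Let $M$ be constant with value

$$C:=\{(t,z)\in\mathbb R\times\mathbb R^2:t\ge0,\ \|z\|_2=t^2\}.$$

Away from $0$ this is a smooth surface. At $0$, moving along the meridians shows that $(1,0)\in T_c(C,0)$. Hence $\langle a^*,(t,z)\rangle\le\|a^*\|t^2$ on $C$ for all $a^*\in N_c(C,0)$. So Condition (S) holds everywhere.

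Consider a half-space $H=\{\alpha t+\langle b,z\rangle\ge0\}$. If $\alpha>0$, it contains $C$ near $0$. If $\alpha<0$, then $\|x\|=O(d(x,H))$ for $x\in C$ near $0$. If $\alpha=0$, rotating $z$ along its circle moves $x\in C$ into $C\cap H$ by a distance at most $\frac\pi2d(x,H)$. Thus $M$ is calm over every half-space through $0$.

However, $M$ is not calm over the line $\mathbb R\times\{0\}$. This polyhedron meets $C$ only at $0$, and lies at distance $t^2$ from $(t,z)\in C$.

**Example 3.3.** The test has no Hölder analogue, even for convex data. Fix $\gamma\in(0,1)$. Let $\psi:\mathbb R\to\mathbb R$ be convex, with $\psi(0)=0$ and $\psi(t)=e^{-1/|t|}$ for small $t\ne0$. Put $F:=\operatorname{epi}\psi$ and

$$C:=\{x\in\mathbb R^3:x_3\ge d((x_1,x_2),F)^{1/\gamma}\}.$$

Every half-space through $0$ other than $H=\{x_3\le0\}$ meets the interior of the convex set $C$, and so is subtransversal to it. For the remaining one, $d(x,C\cap H)\le2d(x,H)^\gamma$ for $x\in C$ near $0$. But the $x_1$-axis meets $C$ only at $0$, and the points $(t,\psi(t),0)\in C$ show that no Hölder estimate of any order holds over that axis.

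## 4. Conclusions

For L-subsmooth multifunctions between Banach spaces, calmness over all polyhedra can be tested one half-space at a time, and it is equivalent to calmness together with Condition (H). Among metrically subsmooth constraint sets with a nonisolated reference point, the admissible ones are exactly those over which all such multifunctions are calm. In dimension at least two, calmness over all closed convex sets leaves only strong calmness and the interior case. Condition (H) is sequential in general, but for finite smooth inequality systems it reduces to the explicit inequalities (10).

## References

Arrow, K. J., Hurwicz, L., & Uzawa, H. (1961). Constraint qualifications in maximization problems. *Naval Res. Logist. Quart., 8*, 175-191.

Aussel, D., Daniilidis, A., & Thibault, L. (2005). Subsmooth sets: Functional characterizations and related concepts. *Trans. Amer. Math. Soc., 357*, 1275-1301.

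Bai, K., Ye, J. J., & Zhang, J. (2019). Directional quasi-/pseudo-normality as sufficient conditions for metric subregularity. *SIAM J. Optim., 29*, 2625-2649.

Benko, M., Červinka, M., & Hoheisel, T. (2022). Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs. *Set-Valued Var. Anal., 30*, 143-177.

Bertsekas, D. P., & Ozdaglar, A. E. (2002). Pseudonormality and a Lagrange multiplier theory for constrained optimization. *J. Optim. Theory Appl., 114*, 287-343.

Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley, New York.

Drusvyatskiy, D., Ioffe, A. D., & Lewis, A. S. (2015). Transversality and alternating projections for nonconvex sets. *Found. Comput. Math., 15*, 1637-1651.

Durier, R. (1988). On locally polyhedral convex functions. In *Trends in Mathematical Optimization* (pp. 55-66). Birkhäuser, Basel.

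Guo, L., Ye, J. J., & Zhang, J. (2013). Mathematical programs with geometric constraints in Banach spaces: Enhanced optimality, exact penalty, and sensitivity. *SIAM J. Optim., 23*, 2295-2319.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards, 49*, 263-265.

Huang, L., & Wei, Z. (2015). Calmness for closed multifunctions over constraint sets in Banach spaces. *J. Math. Res., 7*(3). doi:10.5539/jmr.v7n3p16

Kruger, A. Y., Luke, D. R., & Thao, N. H. (2017). About subtransversality of collections of sets. *Set-Valued Var. Anal., 25*, 701-729.

Mirkil, H. (1957). New characterizations of polyhedral cones. *Canad. J. Math., 9*, 1-4.

Phelps, R. R. (1989). *Convex Functions, Monotone Operators and Differentiability*. Lecture Notes in Math. 1364, Springer, New York.

Robinson, S. M. (1981). Some continuity properties of polyhedral multifunctions. *Math. Program. Stud., 14*, 206-214.

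Thibault, L. (2023). *Unilateral Variational Analysis in Banach Spaces*. World Scientific, Singapore.

Wei, Z., Théra, M., & Yao, J.-C. (2023). Subtransversality and strong CHIP of closed sets in Asplund spaces. arXiv:2309.03408.

Wei, Z., Yao, J.-C., & Zheng, X. Y. (2014). Strong Abadie CQ, ACQ, calmness and linear regularity. *Math. Program., 145*, 97-131.

Zheng, X. Y., & Ng, K. F. (2008). Linear regularity for a collection of subsmooth sets in Banach spaces. *SIAM J. Optim., 19*, 62-76.

Zheng, X. Y., & Ng, K. F. (2009). Calmness for L-subsmooth multifunctions in Banach spaces. *SIAM J. Optim., 19*, 1648-1673.

Zheng, X. Y., & Ng, K. F. (2010). Metric subregularity and calmness for nonconvex generalized equations in Banach spaces. *SIAM J. Optim., 20*, 2119-2136.
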